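# Edit-Proof Inference Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference auction sells priority in an LLM queue while serving requests with a common prefix consecutively, so that no key-value (KV) cache entry is computed twice. Its guarantees treat the prompts as given. But users write their own prompts, and one inserted token takes a request out of a slow subtree. We determine how much welfare survives when the auction must deter such edits. If an edit costs a fraction $q\in[0,1]$ of the highest value for priority, then the best guarantee in large batches is exactly
$$\rho(q)=\frac{1+2q+\sqrt{1+4q(1-q)}}{4}$$
times the welfare of the best depth-first schedule. A simple truthful auction attains this ratio by putting a floor under every request's expected priority. The matching impossibility covers Bayes–Nash equilibria of all individually rational, no-deficit mechanisms, even ones that know the prior, read the prompts, and are only nearly cache-optimal. When edits are free, the best asymptotic guarantee is the $1/2$ obtained by ignoring the bids.

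## 1 Introduction

A congested LLM server saves computation by grouping requests that begin with the same tokens, and it creates value by serving urgent requests early. Harris, Prasad, Trockman, Haghtalab, and Jordan [1] recently showed how to do both. Their *inference auction* traverses the radix tree of the prompts depth-first, visits subtrees in decreasing order of average bid, and charges Vickrey–Clarke–Groves (VCG) payments. For any fixed tree it is truthful, cache-optimal, and welfare-maximizing among depth-first-search (DFS) schedules.

The tree, however, is chosen by the bidders. Consider an urgent request that shares a long document with many background jobs. Its owner can pay to move the whole subtree forward. She can also *salt* her prompt by typing a random token at the start. The salted request becomes a child of the root and is ranked by its own bid, and the server processes the document a second time. What discourages her is the cost of the edit, such as a forfeited discount on cached tokens. How much welfare can an auction guarantee when this cost is all that holds the tree together?

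We answer this question exactly. The main idea is that the cost of an edit limits the *spread* of priorities that an auction can offer, and that the best way to narrow the spread is compatible with every radix tree. Our contributions are the following.

**Prompt Edits (Section 2).** We add prompt edits to the model of [1]. For every $0<q<1$, equilibrium salting in the average-bid auction can multiply the work needed for $n$ requests by $\Omega(n)$.

**Optimal Edit-Proof Auctions (Section 3).** We give a truthful, cache-optimal auction that deters arbitrary edits and keeps a $\rho(q)-\frac1{2n}$ fraction of the optimal DFS welfare. For single-request users it runs in quasilinear time, and the guarantee holds request by request. For every $0<q<1$, the ratio $\rho(q)$ beats the obvious remedy of running the average-bid auction with probability $q$ and ignoring the bids otherwise.

| Edit cost $q$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
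|---|---|---|---|---|---|---|---|
| Obvious remedy, $(1+q)/2$ | 0.5 | 0.550 | 0.625 | 0.750 | 0.875 | 0.950 | 1 |
| Optimal ratio, $\rho(q)$ | 0.5 | 0.592 | 0.706 | 0.854 | 0.956 | 0.992 | 1 |

**A Matching Impossibility (Section 4).** No individually rational, no-deficit, nearly cache-optimal mechanism guarantees more than $\rho(q)+o(1)$. This holds even if the only available edit is to prepend one token, and even if the cache holds any sublinear number of prompts.

**Free Edits (Section 5).** We give two auctions that need no edit cost. One gives up the worst-case welfare guarantee, and the other gives up cache optimality.

## 2 Prompt Edits and the Bidding Environment

**Requests and Schedules.** We use the model of [1]. A batch has $n\ge2$ requests, whose nonempty prompts contain $M$ tokens in total. Its radix tree $\mathsf T$ has one leaf per request and maximum branching factor $\nu$. A *DFS schedule* is an ordering in which the leaves of every subtree are consecutive. Equivalently, the requests that begin with any given string are consecutive.

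**The Cache.** Each nonempty prefix of a prompt has one KV entry. Serving a request requires all of its entries, and those missing from the cache must be computed. The cache starts empty. The work is therefore at least the number of distinct nonempty prefixes in the batch. Every DFS schedule meets this bound if the cache can hold the longest prompt [2, Theorem 3.1].

**Values and Priority.** The priority $x_r(\sigma)\in[0,1]$ of request $r$ is the fraction of the other requests that schedule $\sigma$ serves after $r$. Thus $\sum_r x_r(\sigma)=n/2$. Request $r$ has a private value $v_r\ge0$ and a bid $b_r\ge 0$. User $i$ has value vector $\mathbf v_i$, and her utility is the sum of $v_rx_r$ over her requests minus her payment. Users maximize expected utility. Welfare is $\sum_r v_rx_r$, and $\mathrm{OPT}$ is its maximum over DFS schedules of the *true* prompts.

The *average-bid schedule* $\sigma^*$ visits the children of each node in decreasing order of average bid. We break ties by smallest request index. This schedule maximizes $\sum_r b_rx_r$ over DFS schedules and takes $O(M+n\log\nu)$ expected time to compute [1, Theorem 3.1].

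**Definition 2.1 (Randomized Inference Auction).** A randomized inference auction maps the submitted prompts and bids to nonnegative payments and a lottery over DFS schedules of the submitted tree. It is *truthful* if, for any fixed prompts and competing bids, bidding one's values is optimal and gives nonnegative expected utility.

We use Myerson's lemma [3] in the following form. Suppose a single-request user's expected priority $y(z)$ is nondecreasing in her bid $z$. Then $b\,y(b)-\int_0^b y$ is the unique truthful expected payment that vanishes at $b=0$, and it leaves a user of value $v$ with utility $\int_0^v y$.

**Edits.** A user's true prompt is the one she would send if priority were not at stake. She may submit a different one, although the number of requests is fixed. To *salt* a prompt is to insert a token that appears in no other prompt. Other edits include prepending a popular prefix in order to join its subtree.

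**Definition 2.2 (Edit-Proofness).** An auction is *$q$-edit-proof* if it is truthful and, whatever the others submit, no user $i$ can raise her expected utility by more than $q\|\mathbf v_i\|_1$ by changing her prompts and bids.

Suppose that each user's total value is at most $H$, and that any edit that changes the shape of the tree costs her at least $qH$ outside the auction. Our auctions use only the shape of the tree, so $q$-edit-proofness then makes honest prompts and honest bids a dominant strategy. The average-bid auction lacks this property.

**Proposition 2.3.** Fix $q\in(0,1)$. Suppose that users bid truthfully in the average-bid auction with VCG payments, and may each prepend a salt at cost $q$. There are arbitrarily large batches of single-request users with values in $[0,1]$ on which every Nash equilibrium requires $\Omega(n)$ times the work needed for the true prompts.

This is consistent with the results of [1]: the auction still serves the submitted tree optimally, but users submit a worse tree.

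## 3 Optimal Edit-Proof Auctions

We first choose the expected priorities and realize them with DFS schedules (Section 3.1). We then add payments (Section 3.2).

### 3.1 Implementing a Priority Floor

Suppose we want every request to keep a fraction $\rho$ of its average-bid priority $x$. The first request then needs expected priority $\rho$. If nobody gets more than $\rho$ or less than $\rho-q$, no edit is worth its cost. The smallest allocation meeting these requirements is $\max\{\rho x,\rho-q\}$.

In a large batch $x$ is uniform on $[0,1]$, so this allocation has mean $\rho/2+(\rho-q)^2/(2\rho)$. Priorities must average $1/2$, which gives
$$(\rho-q)^2=\rho(1-\rho).$$
The larger root is $\rho(q)$. Equivalently, there is a unique $t\in[0,1]$ with
$$q=\frac{1-t}{1+t^2},\qquad \rho(q)=\frac1{1+t^2}.\tag{1}$$
For finite $n$ we use the target priorities
$$y_r=\frac{\max\{x_r(\sigma^*),\,t\}}{Z},\qquad Z=\frac2n\sum_{j=0}^{n-1}\max\Big\{\frac{j}{n-1},\,t\Big\}.\tag{2}$$

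This calculation ignored the tree, which sharply restricts the feasible priorities. For example, two requests that form a subtree must always be adjacent. The next lemma shows that these restrictions never prevent us from compressing the priorities of a DFS schedule.

**Lemma 3.1 (Contraction).** Let $\sigma$ be a DFS schedule. Let $\mathbf y\in\mathbb R^n$ satisfy $\sum_r y_r=n/2$ and $|y_r-y_s|\le|x_r(\sigma)-x_s(\sigma)|$ for all $r,s$. Then one can sample, in $O(n)$ time, a DFS schedule whose expected priority vector is $\mathbf y$.

The sampler refines $\mathsf T$ into a binary tree and flips one biased coin at each internal node.

### 3.2 Computing Payments

For single-request users, let $y_r(z)$ be the target (2) when $r$ bids $z$. We estimate Myerson's payment from one sample, a device of Archer, Papadimitriou, Talwar, and Tardos [4].

> **Algorithm 1: Priority-Floor Auction**
> 1. Compute the average-bid schedule $\sigma^*$ and the targets $\mathbf y$ in (2).
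> 2. Sample a DFS schedule with expected priorities $\mathbf y$, using Lemma 3.1.
> 3. For each $r$, draw $z_r$ uniformly from $[0,b_r]$ and charge $b_r\big(y_r(b_r)-y_r(z_r)\big)$.

**Theorem 3.2.** For every $q\in[0,1]$ and every batch of single-request users, Algorithm 1 has the following properties.

1. **Incentives:** It is $q$-edit-proof. Moreover, a salt inserted after a prefix shared by $k$ requests gains at most $v_r(k-1)/(n-1)$.
2. **Welfare:** Every request has expected priority at least $(\rho(q)-\frac1{2n})\,x_r(\sigma^*)$. Under honest reports, expected welfare is at least $(\rho(q)-\frac1{2n})\,\mathrm{OPT}$.
3. **Run-time:** The schedule and all payments take $O(M\log\nu)$ expected time.

By the second part of property 1, an edit that gives up only a few cached tokens inside a small subtree also gains little.

When users submit several requests, monotonicity no longer suffices for truthfulness. We instead apply VCG to a set of lotteries, as in [5]. Let $P$ be the convex hull of the priority vectors of DFS schedules, and let
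$$R=P\cap[t/Z,\,1/Z]^n.$$
The auction selects $\mathbf y\in R$ maximizing $\langle\mathbf b,\mathbf y\rangle$ and implements it by a lottery. It charges user $i$
$$\max_{\mathbf y'\in R}\big\langle(\mathbf 0,\mathbf b_{-i}),\ \mathbf y'-\mathbf y\big\rangle.$$

**Theorem 3.3.** For users with any number of requests, this auction is $q$-edit-proof and has expected welfare at least $(\rho(q)-\frac1{2n})\,\mathrm{OPT}$. It runs in polynomial time for rational $t$ and bids. If $q\le1/2$ and no prompts share a prefix, it has an optimal allocation in which all but at most one request receive expected priority $t/Z$ or $1/Z$.

The last statement says that when edits are cheap and nothing is shared, a worst-case optimal auction sells just two service tiers.

## 4 Limits of Cache-Optimal Mechanisms

A floor is only one way to discourage edits. A provider could also inspect prompts, reward users who share prefixes, exploit a larger cache, or tolerate a little salting. We now show that none of these improves the worst case.

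**Definition 4.1 (Salting Game).** Each user $i$ has one request and a personal token $w_i$. Her private type consists of a true prompt and a value in $[0,1]$. Types are drawn independently from a known prior. If her prompt does not already begin with $w_i$, she may prepend $w_i$ at cost $q$. She submits the prompt with an arbitrary message. The mechanism reads all submissions and chooses, possibly at random, any schedule, any cache evictions, and payments of either sign.

The hard prior has many shared documents. Each is used mostly by background jobs, but also by a few very urgent requests. The urgent requests carry almost none of the total value, and cache optimality ties their priority to that of the background jobs. Almost all of the value belongs to requests whose true prompts begin with a personal token, such as a user ID. An urgent user can imitate these requests by salting. Hence even the most valuable of them cannot be placed much more than $q$ ahead of the background jobs.

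**Theorem 4.2.** For every $q\in[0,1]$ and $\varepsilon>0$ there is $\delta>0$ such that, for all sufficiently large $n$, some prior has the following property. Suppose the cache capacity is at most $\delta n$ times the longest possible prompt, and a Bayes–Nash equilibrium of a mechanism satisfies:

1. **Individual rationality:** Every type has nonnegative expected utility.
2. **No deficit:** The expected sum of payments is nonnegative.
3. **Near cache optimality:** The expected work is at most $1+\delta$ times the expected number of distinct nonempty prefixes of the true prompts.

Then its expected welfare is at most $(\rho(q)+\varepsilon)\,\mathbb E[\mathrm{OPT}]$.

**Corollary 4.3.** Let $\rho_n(q)$ be the supremum of the fractions of $\mathrm{OPT}$ that a $q$-edit-proof inference auction can guarantee on all batches of $n$ requests. Then $\lim_{n\to\infty}\rho_n(q)=\rho(q)$, with or without multi-request users.

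The auctions of Section 3 resist all edits, use no prior, and need a cache of only one prompt. Theorem 4.2 shows that relaxing all three requirements leaves the optimal ratio unchanged.

## 5 Auctions When Edits Are Free

Since $\rho(0)=1/2$, a provider facing free edits must give something up in order to benefit from bids. We describe two options for single-request users, both with Myerson payments.

**Priority Inheritance.** Rank requests by bid, breaking ties by index. At each node, visit the children in the order of their best-ranked requests. An urgent request now pulls its subtree forward, so it has no reason to leave.

**Proposition 5.1.** Priority inheritance is deterministic, truthful, and cache-optimal. No user gains by inserting a salt at any position. It attains $\mathrm{OPT}$ whenever requests with the same first token have equal values, but its worst-case welfare ratio tends to zero.

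**Service Tiers.** Split the bid ranking into $K$ tiers, where tier $j$ ends at rank $\lfloor n(1-\cos\frac{j\pi}{2K})\rfloor$. Serve the tiers in order. Within each tier, use a DFS order of its own requests or the reverse of that order, with equal probability.

**Proposition 5.2.** For fixed $K$, this mechanism is $0$-edit-proof and computes each KV entry at most $K$ times. Its expected welfare is at least a $\cos^2\frac{\pi}{4K}-O(1/n)$ fraction of the maximum over all schedules.

Theorem 4.2 therefore needs its restriction on work. Since $\cos^2(\pi/8)=\rho(1/2)$, a second pass over the tree is worth at least as much as an edit cost of half the highest value.

## 6 Related Work

**Inference Markets.** The closest work is Harris et al. [1], from which we take the model, the average-bid rule, and the zero-bid VCG counterfactual. They treat the radix tree as fixed. Their factor $1/2$ compares DFS schedules with arbitrary schedules, whereas our loss is measured against the best DFS schedule and is due entirely to incentives. He [6] optimizes the layout of prompts for prefix sharing, without strategic users. To our knowledge, the welfare cost of strategic control over the radix tree has not been studied before.

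**Manipulating Schedulers.** Dai, Shahout, and Sharif [7] use adversarial suffixes to fool the output-length predictor of an LLM scheduler. They test floors and coarse grouping of the predictions as defenses. Their study is empirical and does not model bids or shared prefixes. Moulin [8] studies fees that deter users from merging, splitting, or transferring jobs, in a model without shared computation.

**Costly Falsification.** The idea of limiting differences in allocation according to the cost of cheating appears in Mylovanov and Zapechelnyuk [9] and in Perez-Richet and Skreta [10], both for allocation without money. Our floor applies that idea. What is new is its compatibility with every radix tree, the exact ratio, and the proof that payments cannot improve on it.

**Priority Scheduling.** Hoeksma, Manthey, and Uetz [11] decompose points of the single-machine scheduling polytope into lotteries. Lemma 3.1 solves a related problem under tree constraints. Priority inheritance takes its name and idea from real-time systems [12]. The $O(1/K^2)$ loss from $K$ priority classes goes back to Wilson [13], and Proposition 5.2 is a distribution-free version for this model.

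## 7 Conclusion

Once users can edit their prompts, the cost of an edit becomes a parameter of the auction. It determines the best worst-case welfare ratio $\rho(q)$, and a priority floor attains that ratio. Discounts on cached tokens thus affect how much priority a provider can sell.

Our results are theoretical, and several questions remain. The hard prior has widely separated values, so milder workloads may permit better ratios. Our guarantee for multi-request users scales with their total value, and a bound in terms of the edited requests alone would be more useful for large customers. Finally, we do not know the exact tradeoff between edit cost, welfare, and a constant factor of extra work.

## A Appendix for Section 2: Prompt Edits and the Bidding Environment

**Proof of Proposition 2.3.** Fix an integer $k>3/(1-q)$, and let $n=s(1+k+k^2)$ for a positive integer $s$. There are $s$ users of value $1$ and $ks$ users of value $0$. Each of their prompts is a common document of length $n$ followed by a personal token. The other $k^2s$ users have value $1/k$ and one-token prompts that share nothing. The true prompts require $2n$ entries.

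A zero-value user gets zero utility from the auction whatever her prompt, so she does not salt in equilibrium. Consider a user of value $1$, and fix any choices of the other positive-value users.

- If she does not salt, her subtree has average bid at most $1/(k+1)$. It follows all $k^2s$ users of value $1/k$. Her utility is at most her priority, which is at most $(k+1)s/n\le1/k$.
- If she salts, every bid above $1/k$ puts her ahead of those users and gives priority at least $k^2/(1+k+k^2)\ge1-1/k$. By Myerson's lemma, her utility is at least $(1-1/k)^2-q>1/k$.

So all $s$ users of value $1$ salt, and the work is at least $sn$. The ratio is at least $s/2=\Omega(n)$. ∎

## B Appendix for Section 3: Optimal Edit-Proof Auctions

### B.1 Sampling the Schedule

**Proof of Lemma 3.1.** Order the children of each node as in $\sigma$. Replace each node by an ordered binary tree on its children, suppressing nodes with one child. The resulting binary tree has leaf order $\sigma$. Every leaf order obtained by swapping children in it is a DFS schedule of $\mathsf T$.

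Consider a binary node whose first and second children have leaf sets $A$ and $B$. Write $\bar y_A$ for the mean of $\mathbf y$ on $A$, and put
$$\Delta=\bar y_A-\bar y_B,\qquad g=\frac{|A|+|B|}{2(n-1)}.$$
After any swaps, $A$ and $B$ occupy adjacent intervals. Their mean priorities therefore differ by $g$ if $A$ is first and by $-g$ otherwise. Averaging the inequality $|y_r-y_s|\le x_r(\sigma)-x_s(\sigma)$ over $r\in A$ and $s\in B$ gives $|\Delta|\le g$.

Independently at each node, keep the order with probability $(1+\Delta/g)/2$ and swap it otherwise. The expected difference between the two mean priorities is then $\Delta$.

Let $\mathbf e=\mathbb E[\mathbf x]-\mathbf y$. This vector has mean zero at the root and equal means on the two children of every node. By induction it has mean zero at every node, including each leaf. Hence $\mathbb E[\mathbf x]=\mathbf y$. One bottom-up pass computes all the probabilities. ∎

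**Lemma B.1.** We have $1+t^2\le Z\le1+t^2+\frac1{2n}$. Consequently,
$$\frac{1-t}{Z}\le q\qquad\text{and}\qquad\frac1Z\ge\rho(q)-\frac1{2n}.$$
The vector (2) satisfies the hypotheses of Lemma 3.1 with $\sigma=\sigma^*$.

*Proof.* Write $(n-1)t=k+f$, where $k$ is an integer and $0\le f<1$. Since $\max\{x,t\}=x+(t-x)_+$,
$$Z=1+\frac{(k+1)(k+2f)}{n(n-1)}=1+t^2+\frac1n\left(t(1-t)+\frac{f(1-f)}{n-1}\right).$$
The expression in parentheses lies in $[0,1/2]$. The two consequences follow from (1). Finally, the definition of $Z$ gives $\sum_r y_r=n/2$, and the map $x\mapsto\max\{x,t\}/Z$ is $1$-Lipschitz because $Z\ge1$. ∎

### B.2 Incentives and Run-Time

**Proof of Theorem 3.2.** By Lemmas 3.1 and B.1, the expected priorities are exactly $\mathbf y$. The welfare claims follow from $y_r\ge x_r(\sigma^*)/Z$.

*Incentives.* Let $x_r(z)$ be the average-bid priority of $r$ when it bids $z$. Adding the optimality inequalities for two bids $z$ and $z'$ gives $(z'-z)(x_r(z')-x_r(z))\ge0$. So $x_r(z)$ and $y_r(z)$ are nondecreasing. The payment is therefore nonnegative, and its expectation is Myerson's payment. The auction is truthful.

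For every profile of prompts and bids, $y_r\in[t/Z,1/Z]$. Honest reporting gives utility $\int_0^{v_r}y_r\ge v_rt/Z$. Any other report gives at most $v_r/Z$. The gain is at most $v_r(1-t)/Z\le qv_r$.

Now suppose $r$ inserts a salt after a prefix shared by a set $A$ of $k$ requests. The set $A$ is unchanged, as are the subtrees compared at its ancestors. For each bid, $A$ thus occupies the same $k$ positions of the average-bid schedule. So $x_r(z)$ and $y_r(z)$ change by at most $(k-1)/(n-1)$. Truthful bidding remains optimal after the edit, and integrating over $[0,v_r]$ gives the claimed bound.

*Run-time.* Steps 1 and 2 take $O(M+n\log\nu)$ expected time. For step 3 we use binary search and prefix sums, as in the payment algorithm of [1]. Lowering $b_r$ to $z_r$ changes the average of only one child at each ancestor of $r$. A binary search among the sorted children, with prefix sums of their sizes, counts the requests in the siblings that follow this child. These counts sum to $(n-1)x_r(z_r)$. The leaf depths sum to $O(M)$, so all payments take $O(M\log\nu)$ time. ∎

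**Proof of Theorem 3.3.** The set $R$ contains the vector (2), which proves the welfare bound.

*Incentives.* Payments are nonnegative because $\mathbf y\in R$. Let $h_i=\max_{\mathbf y'\in R}\langle(\mathbf 0,\mathbf b_{-i}),\mathbf y'\rangle$. User $i$'s expected utility is
$$\langle(\mathbf v_i,\mathbf b_{-i}),\mathbf y\rangle-h_i.$$
Neither $R$ nor $h_i$ depends on her bids, so truthful bidding maximizes this expression. Evaluating it at a point that attains $h_i$ shows that her honest utility is at least $\|\mathbf v_i\|_1t/Z$. Any prompts and bids give her at most $\|\mathbf v_i\|_1/Z$. Lemma B.1 bounds the difference by $q\|\mathbf v_i\|_1$.

*Run-time.* The average-bid rule optimizes any linear function over $P$, since adding a constant to all weights does not change the optimizer. For rational polytopes of polynomial vertex encoding length, linear optimization and separation are polynomial-time equivalent, and either allows a rational point to be decomposed into vertices in polynomial time [14, Chapter 6]. We can therefore separate over $P$, separate and optimize over $R$, and decompose $\mathbf y$ into DFS schedules.

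*Two tiers.* Without shared prefixes, every schedule is a DFS schedule. By Rado's theorem [15], $P$ then consists of the vectors with sum $n/2$ that satisfy
$$\sum_{r\in S}\Big(y_r-\frac12\Big)\le\frac{k(n-k)}{2(n-1)}$$
for every set $S$ of size $0<k<n$. For a vector with sum $n/2$, the left side equals $k(n-k)(\bar y_S-\bar y_{S^c})/n$. Inside the box $[t/Z,1/Z]^n$ this is at most $qk(n-k)/n$, so the inequalities are redundant when $q\le1/2$. Thus $R$ is a box intersected with one hyperplane. Each vertex of $R$ has at most one coordinate strictly between its bounds. ∎

## C Appendix for Section 4: Limits of Cache-Optimal Mechanisms

### C.1 The Prior

In this appendix $t\in(0,1)$ is a free parameter, and $0<\theta<\frac12\min\{t,1-t\}$. Set $\delta=\theta^6$. For $n\ge1/\delta$, let $J=\lfloor\theta^5n\rfloor$ and $\mu=n/J$, so that
$$\theta^{-5}\le\mu\le2\theta^{-5}.$$

Take documents $D_1,\dots,D_J$ of any common length $L\ge1$. They have distinct first tokens and contain no personal tokens. Each user $i$ independently draws a uniform index $j\in\{1,\dots,J\}$ and, independently of $j$, a class from the following table.

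| Class | Probability | Value | True prompt |
|---|---|---|---|
| Urgent (U) | $\theta^3$ | $1$ | $D_jw_i$ |
| Background (B) | $t-\theta^3$ | $0$ | $D_jw_i$ |
| Premium (P) | $\theta$ | $t\theta$ | $w_iD_jw_i$ |
| Standard (S) | $1-t-\theta$ | $\theta^2$ | $w_iD_jw_i$ |

The mean value is $\theta^3+t\theta^2+(1-t-\theta)\theta^2=\theta^2$.

Fix a mechanism and an equilibrium as in Theorem 4.2. Let $x_U,x_P,x_S$ be the expected priorities of a uniformly random user conditional on the indicated class. Let $x_D$ be her expected priority conditional on being urgent or background.

### C.2 Cache and Incentive Constraints

**Lemma C.1.** $x_U\le x_D+14\theta$.

*Proof.* Let $G_j$ be the set of users whose true prompt begins with $D_j$. Let $z_j$ and $z_j+s_j$ be the smallest and largest realized priorities in $G_j$, with $z_j=s_j=0$ if $G_j$ is empty. We first show that the spans $s_j$ are small on average.

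Treat each premium or standard user as a separate group. Submitted prompts from different groups share no entries. Each group requires at least as much work as the number of its distinct true prefixes, which is $L+|G_j|$ for a nonempty $G_j$. Let $e_j\ge0$ be the work on $G_j$ beyond this amount, with $e_j=0$ if $G_j$ is empty. There are at most $n(L+2)\le3nL$ true prefixes in total. Near cache optimality therefore gives
$$\mathbb E\sum_j e_j\le3\delta nL.$$

Suppose someone in $G_j$ salts. If $|G_j|=1$, then $s_j=0$. Otherwise the document is processed at least twice, so $e_j\ge L$. In both cases $Ls_j\le e_j$.

Suppose instead that $G_j$ is nonempty and nobody in it salts. At least $(L-e_j)_+$ entries of $D_j$ are computed only once. These entries are in the cache during each of the $(n-1)s_j$ gaps between consecutive requests, from the first member of $G_j$ to the last. There are $n-1$ gaps in all, and the cache holds at most $3\delta nL$ entries. Summing over such groups gives
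$$\sum_j(L-e_j)_+\,s_j\le3\delta nL.$$
For these groups we also have $Ls_j\le(L-e_j)_+s_j+e_j$. Combining the two cases,
$$\mathbb E\sum_{j=1}^J s_j\le6\delta n.\tag{3}$$

Next we show that the mechanism gains little by favoring documents with many urgent users. Let $U_j$ be the number of urgent users in $G_j$. Both $U_j/\theta^3$ and $|G_j|/t$ are scaled binomial variables with mean $\mu$ and variance at most $\mu/\theta^3$. Their expected absolute deviations are at most $\sqrt{\mu/\theta^3}\le\theta\mu$. Since $z_j$ and $z_j+s_j$ lie in $[0,1]$, however they depend on the types,
$$nx_U\le\mathbb E\sum_j\frac{U_j}{\theta^3}(z_j+s_j)\le\mu\,\mathbb E\sum_j(z_j+s_j)+\theta n,$$
$$nx_D\ge\mathbb E\sum_j\frac{|G_j|}{t}\,z_j\ge\mu\,\mathbb E\sum_jz_j-\theta n.$$
Subtracting and using (3) gives $x_U-x_D\le6\delta\mu+2\theta\le14\theta$. ∎

**Lemma C.2.** $x_P\le x_U+q+2\theta$.

*Proof.* Fix a user $i$ and a document $j$. Write $x_C^{ij}$, $p_C^{ij}$, and $u_C^{ij}$ for her expected priority, payment, and utility when her class is $C$. Utility includes any salting cost. By independence, the distribution of the other submissions does not depend on her type.

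The urgent type can salt and then use the premium type's strategy, which produces identically distributed submissions. Individual rationality of the premium type gives $p_P^{ij}\le t\theta\le\theta$. Hence
$$u_U^{ij}\ge x_P^{ij}-\theta-q.$$
The background type can use the urgent type's strategy. She then incurs the same payment and salting cost but has no value for priority, so
$$u_B^{ij}\ge u_U^{ij}-x_U^{ij}.$$
Combining these inequalities and averaging over $i$ and $j$ gives $x_P\le x_U+q+\theta+u_B$, where $u_B$ is the mean background utility.

Since there is no deficit, the mean utility of all users is at most their mean value $\theta^2$. Every type has nonnegative utility, so $(t-\theta^3)u_B\le\theta^2$. As $t-\theta^3\ge\theta$, we get $u_B\le\theta$. ∎

### C.3 Comparing Welfare

**Proof of Theorem 4.2.** Priorities average $1/2$, so $(1-t-\theta)x_S\le\frac12-tx_D$. By Lemmas C.1 and C.2, $x_P-x_D\le q+16\theta$. The expected welfare per user is therefore
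$$\begin{aligned}
\theta^3x_U+t\theta^2x_P+\theta^2(1-t-\theta)x_S
&\le\theta^2\Big(\theta+\tfrac12+t(x_P-x_D)\Big)\\
&\le\theta^2\Big(\tfrac12+tq+17\theta\Big).
\end{aligned}$$

For the benchmark, serve the premium users in random order, then the standard users in random order, and then the groups $G_j$ one at a time. This is a DFS schedule of the true tree. A premium user has expected priority $1-\theta/2$, and a standard user has expected priority $t+(1-t-\theta)/2$. Thus
$$\frac{\mathbb E[\mathrm{OPT}]}n\ge\theta^2\left(t\Big(1-\frac\theta2\Big)+\frac{(1-\theta)^2-t^2}2\right)\ge\theta^2\left(\frac{1+2t-t^2}2-2\theta\right).$$
The welfare ratio is at most
$$\frac{1+2tq+34\theta}{1+2t-t^2-4\theta}.\tag{4}$$

At $\theta=0$ and the value of $t$ given by (1), the numerator equals $(1+2t-t^2)/(1+t^2)$, so (4) equals $\rho(q)$. By continuity we can choose $t\in(0,1)$, and then $\theta>0$, so that (4) is at most $\rho(q)+\varepsilon$. This includes the cases $q\in\{0,1\}$. Both choices depend only on $q$ and $\varepsilon$. ∎

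**Proof of Corollary 4.3.** Theorem 3.3 gives $\rho_n(q)\ge\rho(q)-\frac1{2n}$.

Conversely, run any $q$-edit-proof inference auction on the prior above, with a cache of $L+2$ entries. Values are at most $1$, so no salt gains more than its cost, and honest reporting is an equilibrium. This equilibrium is individually rational, has nonnegative payments, and computes each true prefix once. Theorem 4.2 applies, so the auction cannot guarantee more than $\rho(q)+\varepsilon$ on every batch in the support. ∎

## D Appendix for Section 5: Auctions When Edits Are Free

**Proof of Proposition 5.1.** The rule outputs a DFS schedule. Raising $b_r$ can only improve the rank of the subtrees containing $r$, so the rule is monotone and Myerson payments are truthful.

Fix all bids, and suppose $r$ inserts a salt after a prefix $w$. We claim that any request $s$ that follows $r$ after the edit also followed $r$ before it.

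- If $s$ does not begin with $w$, the same two sets of requests determine the order of $r$ and $s$ in both trees.
- If $s$ begins with $w$, then after the edit $r$ is a leaf child of the node for $w$. It precedes $s$ only if it outranks every request in the child $S'$ containing $s$. In the original tree, let $S$ be the child containing $s$ at the lowest common ancestor of $r$ and $s$. As sets of requests, $S\subseteq S'$. So $r$ outranks all of $S$, and it preceded $s$.

Salting therefore weakly lowers $x_r(z)$ for every bid $z$, and with it the best attainable utility $\int_0^{v_r}x_r$.

If requests with the same first token have equal values, the rule orders every node's children by average value, so it is optimal. For the worst case, take $k$ unshared requests of value $1$, and one subtree of $k^2$ requests with values $2,0,\dots,0$. The rule serves that subtree first and has welfare at most $3$, while $\mathrm{OPT}\ge k-1$. ∎

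**Proof of Proposition 5.2.** Each tier computes each entry at most once. A request's expected priority is the mean priority of its tier's positions. This is independent of all prompts and nondecreasing in its bid, so Myerson payments make the mechanism $0$-edit-proof.

The value vector is a nonnegative combination of the indicator vectors of the top $k$ requests, for $1\le k\le n$. It therefore suffices to compare the total priority of each such set. Sorting by value, which is optimal over all schedules, gives it
$$F(k)=\frac{k(2n-1-k)}{2(n-1)}.$$
The tiers give the linear interpolation of $F$ between consecutive tier boundaries $a\le k\le b$. The relative loss is
$$\frac{(k-a)(b-k)}{k(2n-1-k)}.\tag{5}$$

Assume $a<k<b$, since otherwise the loss is zero. Put $\beta=\pi/(4K)$ and $k=n(1-\cos\psi)$. The unrounded boundaries have the form $a^*=n(1-\cos(\phi-\beta))$ and $b^*=n(1-\cos(\phi+\beta))$, and $a^*<k<b^*$. Expanding gives
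$$\frac{(k-a^*)(b^*-k)}{n^2}=\sin^2\!\beta\,\sin^2\!\psi-(\cos\phi-\cos\beta\cos\psi)^2\le\sin^2\!\beta\cdot\frac{k(2n-k)}{n^2}.$$

Rounding adds at most $(a^*-a)n$ to the numerator of (5). This term is zero in the first tier. In every other tier it is at most $n$, while the denominator is $\Omega(n^2)$ for fixed $K$. Finally, $(2n-k)/(2n-1-k)\le n/(n-1)$. Hence (5) is at most $\sin^2\beta+O(1/n)$. ∎
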